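# Convex hulls for groups of binarized neurons: Closed-form inequalities, facet coefficients, and separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu and Huchette described the convex hull of one binarized neuron over a box by an explicit family of inequalities. We extend their theorem to any number $k$ of neurons that share $n$ continuous or integer inputs, with arbitrary biases and bounds. The description is in closed form. For integer weights of magnitude at most $\Delta$, its number of auxiliary variables is bounded in terms of $k$ and $\Delta$ alone. For integer inputs, we then study the hull without these variables. It is described by inequalities with $(2k\Delta)^{O(k)}$ distinct coefficients. If one indicator per sign pattern is kept, the input coefficients can be taken to be integers bounded independently of $n$. This bound is doubly exponential in $k$, and necessarily so. Finally, we separate exactly over the hull in the original variables with one sort of the inputs and $(2k\Delta)^{O(k^2)}\ell^{O(1)}$ further time, where $\ell$ is the bit length of a single number.

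**Keywords:** Binarized Neural Networks · Convex Hulls · Mixed-integer Programming.

## 1 Introduction

Binarized neural networks [14] use sign activations and binary or ternary weights, which makes them cheap to store and evaluate. Like other networks, they can be misled by small changes to the input. Their robustness has therefore been studied with satisfiability solvers [15, 22] and with mixed-integer programming (MIP) [12, 16, 17, 19, 20]. The success of the second approach depends on the strength of its convex relaxations.

For one neuron, the best relaxation is known. Lyu and Huchette [20, Theorem 1] describe it over a box by inequalities indexed by subsets of the inputs. Han and Gómez [12] obtained similar results, which Kim and Luedtke [17] extend to nonzero biases. There are also single-neuron results for ReLU [1] and staircase activations [2]. However, composing single-neuron hulls can be as weak as interval arithmetic [20, Example 2].

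A natural remedy, familiar from ReLU networks [24], is to convexify several neurons together. The furthest explicit result we know for binarized networks is due to Lubczyk and Neto [19]. It treats two neurons with an even number of binary inputs, no zero weights, and zero biases (see [17, Section 2.3]).

General tools do not give a comparable description for larger groups. Disjunctive programming [3] copies all $n$ inputs for every sign pattern. For integer inputs it also needs the integer hull of each cell, which can differ from the linear relaxation already for two neurons. The general bound on the coefficients of an integer hull [5] grows exponentially with $n$, and generic separation runs the ellipsoid method in dimension at least $n$.

### 1.1 Contribution

We prove three results.

- *A closed-form hull for any number of neurons.* Theorem 1 describes the joint hull of $k$ neurons by inequalities indexed by subsets of the inputs. For bounded integer weights, the number of auxiliary variables does not grow with $n$, the bounds, or the biases. The case $k=1$ recovers [20, Theorem 1]. The case $k=2$ covers all pairs of ternary neurons.
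- *The coefficients in the original space.* Theorem 2 bounds the number of distinct input coefficients. It also bounds their size once pattern indicators are present. We show that the size bound fails without the indicators, and that doubly exponential growth in $k$ is unavoidable with them.
- *Separation at the cost of a sort.* Theorem 3 separates over the joint hull in the original variables. The part of the running time that is exponential in $k$ is added to the cost of sorting and does not multiply it.

These results are structural, and we report no experiments. For integer inputs, the number of auxiliary variables in Theorem 1 can be doubly exponential in $k$. Theorem 3 avoids that growth, but it uses the ellipsoid method in a dimension independent of $n$.

Several ingredients come from earlier work. Lemma 1 is a form of Gale's supply–demand theorem [10], and our rounding term is a mixed-integer rounding function [23]. Fixing residues modulo a highly divisible number to restore convexity is an idea from block-structured integer programming [6, 8, 18]. Exchanges along Graver basis elements are standard for separable convex objectives [21]. Hojny and Roy [13] exploit repeated weights when separating knapsack cuts. Chen, Dash, and Günlük [4] use two auxiliary variables to describe a related set with two monomials.

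## 2 Formulations for groups of neurons

Let $W\in\mathbb R^{k\times n}$ hold the weights of $k$ neurons with a common input $x\in D$. As in [20], we allow different biases $b^1,b^2\in\mathbb R^k$ on the two sides of a threshold. The *cell* of a pattern $p\in\mathcal P:=\{-1,+1\}^k$ is

$$X^p:=\{x\in D:\ (Wx+b^1)_j\le 0\text{ if }p_j=-1,\quad (Wx+b^2)_j\ge 0\text{ if }p_j=+1\}.$$

We study the set

$$S:=\bigcup_{p\in\mathcal P}X^p\times\{p\},$$

which we assume is nonempty, in two cases.

- In the *continuous case*, $D=[L,U]$ and the data are real.
- In the *integer case*, $D=[L,U]\cap\mathbb Z^n$, all data are integers, and $|W_{ji}|\le\Delta$ for an integer $\Delta\ge1$.

Write $[n]=\{1,\dots,n\}$, $x(I)=\sum_{i\in I}x_i$, and $(\alpha)_+=\max\{\alpha,0\}$. We use the convention $\operatorname{sign}(0)=+1$.

We first normalize the data. Discard the inputs that are fixed or have a zero column. Shift and reflect individual inputs, and in the continuous case also rescale them. In this way we may assume that $[L,U]=[0,u]$ with $u>0$, and that columns which agree up to sign are equal. In the continuous case, we may assume that all parallel columns are equal.

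Let $V\in\mathbb R^{k\times T}$ list the distinct columns, and let the *class* $N_t$ consist of the inputs with the $t$-th column. Integer weights bounded by $\Delta$ give $T\le(2\Delta+1)^k$. The *count vector* of $x$ is $s(x):=(x(N_t))_{t\in[T]}$.

Put $A^p:=\operatorname{diag}(p)V$. Let $\beta^p_j:=b^2_j$ if $p_j=+1$, and $\beta^p_j:=-b^1_j$ otherwise. A point $x\in D$ lies in $X^p$ exactly when $s(x)$ lies in

$$\Sigma^p:=\{s\in s(D):A^ps+\beta^p\ge0\}.$$

Here $s(D)$ is the box $\prod_t[0,u(N_t)]$, or its set of integer points in the integer case.

The description is indexed by a set $\Omega$ of *pieces*. Each piece $\omega$ has a pattern, which we denote by $p$. In the continuous case, $\Omega:=\mathcal P$ and

$$\beta^\omega:=\beta^p,\qquad \underline s^\omega:=0,\qquad \overline s^\omega_t:=u(N_t),\qquad \Phi^\omega_t(\sigma,\zeta;c):=(\sigma-c\zeta)_+ .$$

In the integer case, let $M$ be the least common multiple of the absolute values of the nonzero minors of $V$. Take $\Omega:=\mathcal P\times\{0,\dots,M-1\}^T$. For $\omega=(p,r)$, define

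$$\beta^\omega:=\beta^p-\big((A^pr+\beta^p)\bmod M\big),\qquad \underline s^\omega:=r,\qquad \overline s^\omega_t:=u(N_t)-\big((u(N_t)-r_t)\bmod M\big),$$

$$\Phi^\omega_t(\sigma,\zeta;c):=\max\Big\{0,\ \sigma-c\zeta,\ \frac{\delta}{M}\big(\sigma-(c+\delta-M)\zeta\big)\Big\},\quad\text{where }\delta:=(r_t-c)\bmod M .$$

Remainders are taken componentwise in $\{0,\dots,M-1\}$. If $M=1$, the two sets of definitions agree.

**Theorem 1.** *In both cases, $\operatorname{Conv}(S)$ is the set of all $(x,y)\in[0,u]\times\mathbb R^k$ for which there are $\zeta_\omega\in\mathbb R$ and $\sigma^\omega\in\mathbb R^T$, $\omega\in\Omega$, with*

$$\zeta\ge0,\qquad \sum_\omega\zeta_\omega=1,\qquad y=\sum_\omega\zeta_\omega\,p,\tag{1a}$$

$$A^p\sigma^\omega+\zeta_\omega\beta^\omega\ge0,\qquad \zeta_\omega\underline s^\omega\le\sigma^\omega\le\zeta_\omega\overline s^\omega\qquad\forall\omega\in\Omega,\tag{1b}$$

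$$x(N_t)=\sum_\omega\sigma^\omega_t\qquad\forall t\in[T],\tag{1c}$$

$$x(I)\ge\sum_\omega\Phi^\omega_t\big(\sigma^\omega_t,\zeta_\omega;\,u(N_t\setminus I)\big)\qquad\forall t\in[T],\ I\subseteq N_t.\tag{1d}$$

Each constraint (1d) stands for the linear inequalities obtained by selecting one term from every maximum. There are $(T+1)|\Omega|$ auxiliary variables. For integer weights, this number is bounded by a function of $k$ and $\Delta$.

The proof uses a lemma that passes from count vectors back to inputs. Given $x$, order each class by nondecreasing $x_i/u_i$, and call the initial segments of these orders *prefixes*.

**Lemma 1.** *Take $x\in[0,u]$ and finitely many $s^e\in s(D)$ with weights $\pi_e>0$, such that $\sum_e\pi_e=1$ and $\sum_e\pi_es^e=s(x)$. The following are equivalent.*

1. *There are points $x^e\in\operatorname{Conv}\{\xi\in D:s(\xi)=s^e\}$ with $x=\sum_e\pi_ex^e$.*
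2. *For every $t$ and every $I\subseteq N_t$,*
$$x(I)\ge\sum_e\pi_e\big(s^e_t-u(N_t\setminus I)\big)_+.\tag{2}$$
3. *Inequality (2) holds for every $t$ and every prefix $I$ of $N_t$.*

*Proof.* Every $\xi\in[0,u]$ satisfies $\xi(I)\ge(\xi(N_t)-u(N_t\setminus I))_+$. Hence Statement 1 implies Statement 2, which implies Statement 3.

Assume Statement 3 and fix $t$. Consider the transportation problem with supply $\pi_es^e_t$ at each $e$, demand $x_i$ at each $i\in N_t$, and capacity $\pi_eu_i$ on arc $(e,i)$. Total supply equals total demand. By the max-flow min-cut theorem, the problem is feasible if

$$\sum_{e\in R}\pi_es^e_t\le\sum_{i\in N_t}\min\{x_i,\pi(R)u_i\}$$

for every index set $R$. The right-hand side equals $x(I)+\pi(R)u(N_t\setminus I)$ for the prefix $I=\{i\in N_t:x_i<\pi(R)u_i\}$. The condition therefore follows from (2).

Let $x^e_i$ be the flow on $(e,i)$ divided by $\pi_e$. Doing this for every class gives $x^e\in[0,u]$ with $s(x^e)=s^e$ and $x=\sum_e\pi_ex^e$. In the integer case, the polytope $\{\xi\in[0,u]:s(\xi)=s^e\}$ is integral because the classes are disjoint. This proves Statement 1. □

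*Proof of Theorem 1.* Each $\Phi^\omega_t$ is convex and positively homogeneous in $(\sigma,\zeta)$. In the integer case, $c+\delta-M$ and $c+\delta$ are the consecutive points of the grid $r_t+M\mathbb Z$ that surround $c$. Thus $\Phi^\omega_t(\cdot,1;c)$ is the piecewise linear interpolant of $(\cdot-c)_+$ on this grid.

Take $(x,p)\in S$. Let $\omega=p$ in the continuous case, and let $\omega=(p,r)$ with $r=s(x)\bmod M$ in the integer case. Set $\zeta_\omega=1$ and $\sigma^\omega=s(x)$, and set the other auxiliary variables to zero. Constraints (1a) and (1c) are clear, as is (1b) in the continuous case.

In the integer case, $A^ps(x)+\beta^p$ is nonnegative and congruent to $A^pr+\beta^p$, so it is at least the remainder of that vector. Also, $\underline s^\omega_t$ and $\overline s^\omega_t$ are the extreme grid points in $[0,u(N_t)]$. This gives (1b). In both cases the right-hand side of (1d) equals $(x(N_t)-u(N_t\setminus I))_+$, so (1d) holds. Since (1) defines a convex set, its projection contains $\operatorname{Conv}(S)$.

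Conversely, take a solution of (1). Pieces with $\zeta_\omega=0$ have $\sigma^\omega=0$ and can be ignored. For each remaining piece, put $\mu=\sigma^\omega/\zeta_\omega$. We claim that $\mu$ is a convex combination $\sum_e\theta_es^e$ of points of $\Sigma^p$ such that

$$\sum_e\theta_e(s^e_t-c)_+\le\Phi^\omega_t(\mu_t,1;c)\tag{3}$$

for every $t$ and every value $c$ occurring in (1d).

In the continuous case, the single point $\mu$ will do. In the integer case, round each coordinate of $\mu$ down and up to its grid. This gives $\underline s^\omega\le\mu^-\le\mu\le\mu^+\le\overline s^\omega$, and $\mu$ lies in the polytope

$$P=\{s\in\mathbb R^T:\ \mu^-\le s\le\mu^+,\ A^ps+\beta^\omega\ge0\}.$$

The vectors $\mu^\pm-r$ and $A^pr+\beta^\omega$ are divisible by $M$. Hence $(P-r)/M$ is defined by rows of $A^p$ and unit rows, with integer right-hand sides. By Cramer's rule, each of its vertices is integral or has a nonzero minor of $V$ as a common denominator. Every such minor divides $M$, so the vertices of $P$ are integral. They lie in $\Sigma^p$ because $\beta^\omega\le\beta^p$.

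Write $\mu$ as a convex combination of these vertices. On $[\mu^-_t,\mu^+_t]$, the function $\Phi^\omega_t(\cdot,1;c)$ is affine and at least $(\cdot-c)_+$. This proves (3).

Now collect the points $s^e$ from all pieces, with weights $\zeta_\omega\theta_e$. By (1c), (1d), and (3), they satisfy Statement 2 of Lemma 1. Statement 1 then gives

$$x=\sum_\omega\zeta_\omega x^\omega\quad\text{with}\quad x^\omega\in\operatorname{Conv}(X^p).\tag{4}$$

Together with (1a), this shows that $(x,y)\in\operatorname{Conv}(S)$. □

**Corollary 1.** *System (1), with $x\in D$ and $y\in\{-1,+1\}^k$, is a MIP formulation for $S$. Its relaxation projects onto $\operatorname{Conv}(S)$, and $y\in\{-1,+1\}^k$ at every extreme point of the relaxation.*

*Proof.* The slice of $\operatorname{Conv}(S)$ at $y=p$ is $\operatorname{Conv}(X^p)$, and $D\cap\operatorname{Conv}(X^p)=X^p$. With Theorem 1, this gives the first two claims.

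For the last claim, take a solution of (1). In the integer case, write each $\mu$ as a convex combination of the corners of $[\mu^-,\mu^+]$. In the continuous case, keep $\mu$ itself. Now (3) holds with equality, and Lemma 1 applies, since it does not require its points to lie in any $\Sigma^p$.

Average the resulting points $x^e$ within each piece. By the implication from Statement 1 to Statement 2, the average for $\omega$ solves (1) with $\zeta_\omega=1$ and $\sigma^\omega=\mu$. So every solution is a convex combination of solutions with $y\in\mathcal P$. □

### 2.1 Groups in the intermediate layers

The inputs of an intermediate layer lie in $\{-1,+1\}^n$. Writing them as $2x-\mathbf 1$ and halving the argument of the sign function gives $y=\operatorname{sign}(Wx+b)$ with $x\in\{0,1\}^n$, the same $W$, and a new real bias $b$. Since $Wx$ is integral, the graph of this map is exactly $S$ for

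$$b^2=\lfloor b\rfloor,\qquad b^1=\lfloor b\rfloor+\mathbf 1.\tag{5}$$

This rounding, which is used in [20], works over every integer box.

**Corollary 2.** *For two neurons with ternary weights and arbitrary real biases, over any integer box, system (1) describes the joint convex hull with $M\le2$ and at most $320$ auxiliary variables.*

*Proof.* Up to sign, the nonzero columns are among $(1,0)$, $(0,1)$, $(1,1)$, and $(1,-1)$. Thus $T\le4$, every minor has absolute value at most $2$, and $(T+1)|\Omega|\le5\cdot4\cdot2^4$. □

For one ternary neuron we have $M=1$, so integrality does not change the hull. This is no longer true for two neurons.

*Example 1.* Let $x\in\{0,1\}^2$, $y_1=\operatorname{sign}(x_1+x_2-1)$, and $y_2=\operatorname{sign}(x_1-x_2)$. The point $x=(\frac12,\frac12)$, $y=(1,1)$ lies in both single-neuron hulls. It also lies in the joint hull for continuous inputs. It is not in $\operatorname{Conv}(S)$, because $X^{(1,1)}=\{(1,0),(1,1)\}$.

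### 2.2 Groups in the input layer

Integer-valued inputs, such as pixels, are handled by (5). Real-valued inputs fall under the continuous case, which allows real weights. We check that this case contains [20, Theorem 1].

For $k=1$, normalization gives one class $N$ with unit weights. Put $z=(1+y)/2$, and use (1c) to eliminate the variable $\sigma^{-}$ of the negative pattern. Apart from consequences of $x\in[0,u]$ and $z\in[0,1]$, system (1) says that

$$\max\big\{-b^2z,\ \ x(N)+b^1(1-z),\ \ x(J)-u(J)(1-z)\big\}\le\sigma^{+}\le x(I)+u(N\setminus I)z$$

for all $I,J\subseteq N$. The third lower bound never exceeds an upper bound, since $(x_i-u_i(1-z))_+\le\min\{x_i,u_iz\}$. Eliminating $\sigma^{+}$ therefore leaves

$$x(I)+\big(u(N\setminus I)+b^2\big)z\ge0,\qquad u(I)z-x(I)\ge b^1(1-z)\qquad\forall I\subseteq N.$$

These are the families (2a) and (2b) of [20] in normalized coordinates.

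### 2.3 Formulating a whole network

One can partition each layer into groups and apply Corollary 1 to every group. When a single group contains all the nonconstant neurons of the first layer, more is true.

**Corollary 3.** *Consider a feedforward binarized network of any depth over an integer box $D$. Suppose all but $k$ neurons of its first layer are constant on $D$. Let $f(p)$ be the vector of all activations and outputs when those $k$ neurons have pattern $p$. Then (1), with biases (5) and with $y=\sum_\omega\zeta_\omega f(p)$ in (1a), describes the convex hull of the graph of the entire network.*

*Proof.* The graph is $\bigcup_pX^p\times\{f(p)\}$. Validity is proved as in Theorem 1, and the reverse inclusion follows from (4). □

## 3 Analysis of the hull

Except in Proposition 1, this section concerns the integer case. Put

$$G:=(2k\Delta+1)^k,\qquad K:=2^{k+1}TG=(2k\Delta)^{O(k)}.$$

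We use the Graver basis bound of Eisenbrand, Hunkenschröder, and Klein [7]. For an integer matrix with $k$ rows and entries bounded by $\Delta$, it says that every integer kernel vector is a sum of integer kernel vectors that lie in a common closed orthant and have $\ell_1$-norm at most $G$.

**Lemma 2.** *Let $X$ be one of the sets $X^p$ or $\Sigma^p$, and let $x,x'\in X$. Then $x'-x$ is a sum of integer vectors $g^e$ that lie in a common closed orthant and have $\|g^e\|_1\le G$. Adding any subset of them to $x$ gives a point of $X$.*

*Proof.* The set $X$ consists of the integer points of a box that satisfy $Bx+\beta\ge0$, where $B$ has $k$ rows and entries bounded by $\Delta$. Apply the cited bound to the matrix $[B\ \ {-I}]$ and the vector $(x'-x,B(x'-x))$. After any subset of the summands is added, each variable and each slack lies between its values at $x$ and at $x'$. □

### 3.1 The non-extended variant

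Let $\mathcal P^*$ be the set of patterns with nonempty cells. For $p\in\mathcal P^*$, let $h_p(a):=\max_{x\in X^p}a\cdot x$. The Cayley embedding [25] of $S$ is

$$\hat S:=\bigcup_{p\in\mathcal P^*}X^p\times\{\mathbf e_p\},$$

where $\mathbf e_p$ is a unit vector. It records the pattern through indicators $z_p$, and $y=\sum_pz_p\,p$.

**Theorem 2.** *Let $C:=G^K$, which is at most $2^{(2k\Delta)^{O(k)}}$.*

1. *$\operatorname{Conv}(\hat S)$ is the set of all $(x,z)$ with $z\ge0$, $\sum_pz_p=1$, and*
$$a\cdot x\le\sum_{p\in\mathcal P^*}h_p(a)z_p\qquad\forall a\in\{-C,\dots,C\}^n.\tag{6}$$
2. *$\operatorname{Conv}(S)$ is described by inequalities $a\cdot x+\lambda\cdot y\le\gamma$ in which $a$ has at most $K+2^k+1$ distinct nonzero entries.*

*Proof.* Fix $a\in\mathbb R^n$. For each $p\in\mathcal P^*$, fix a maximizer $x^p$ of $a\cdot x$ over $X^p$. For $t\in[T]$ and $\epsilon\in\{-1,+1\}$, let

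$$N(p,t,\epsilon):=\{i\in N_t:0\le x^p_i+\epsilon\le u_i\}.$$

Let $J(p,t,\epsilon)$ consist of $G$ elements of this set with the largest values of $\epsilon a_i$, or of the whole set if it has fewer than $G$ elements. The union $J$ of all the sets $J(p,t,\epsilon)$ has at most $K$ elements.

Let $\mathcal K$ be the cone of vectors $a'$ that satisfy the following constraints.

- (i) $a'$ lies in a fixed closed orthant containing $a$.
- (ii) $\epsilon a'_i\le\epsilon a'_j$ whenever $i\in N(p,t,\epsilon)\setminus J(p,t,\epsilon)$ and $j\in J(p,t,\epsilon)$.
- (iii) $a'\cdot g\le0$ whenever $g$ is supported on $J$, $\|g\|_1\le G$, and $x^p+g\in X^p$ for some $p$.

This cone is pointed and polyhedral, and it contains $a$.

We claim that $h_p(a')=a'\cdot x^p$ for all $a'\in\mathcal K$ and all $p$. Suppose not. Lemma 2 then gives $g$ with $\|g\|_1\le G$, $x^p+g\in X^p$, and $a'\cdot g>0$. Choose such a $g$ with $\sum_{i\notin J}|g_i|$ smallest. By (iii), some $i\notin J$ has $g_i\ne0$. Let $N_t$ be its class, and let $\epsilon$ be the sign of $g_i$.

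Then $i\in N(p,t,\epsilon)\setminus J(p,t,\epsilon)$, so $J(p,t,\epsilon)$ has $G$ elements. At most $G-1$ entries of $g$ other than $g_i$ are nonzero, so some $j\in J(p,t,\epsilon)$ has $g_j=0$. Put $g'=g-\epsilon\mathbf e_i+\epsilon\mathbf e_j$. The point $x^p+g'$ lies in the box and has the same count vector as $x^p+g$, so it lies in $X^p$. Moreover, $\|g'\|_1=\|g\|_1$, and $a'\cdot g'\ge a'\cdot g$ by (ii). This contradicts the choice of $g$ and proves the claim.

Each extreme ray of $\mathcal K$ is generated by the vector of signed maximal minors of $n-1$ linearly independent constraint rows. At most $|J|\le K$ of these rows are of type (iii), and each such row is a sum of at most $G$ signed unit vectors. By multilinearity, every minor is a sum of at most $G^K$ determinants of matrices whose rows have the form $\pm\mathbf e_i$, $\mathbf e_i-\mathbf e_j$, or $0$. Such matrices are totally unimodular. Hence $\mathcal K$ is generated by vectors in $\{-C,\dots,C\}^n$.

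For $z$ in the simplex, $(x,z)\in\operatorname{Conv}(\hat S)$ means that $x\in\sum_pz_p\operatorname{Conv}(X^p)$. Equivalently, $a\cdot x\le\sum_ph_p(a)z_p$ for all real $a$. Every $h_p$ is linear on $\mathcal K$, so the inequality for $a$ is a nonnegative combination of those for the generators of $\mathcal K$. This proves Statement 1.

For Statement 2, let $a\cdot x+\lambda\cdot y\le\gamma$ be valid for $S$, and build $\mathcal K$ from $a$. Consider all $(a',\lambda',\gamma')$ such that $a'\in\mathcal K$, the pair $(\lambda',\gamma')$ lies in a fixed closed orthant containing $(\lambda,\gamma)$, and

$$a'\cdot x^p+\lambda'\cdot p\le\gamma'\qquad\forall p\in\mathcal P^*.$$

These vectors form a pointed cone that contains $(a,\lambda,\gamma)$. By the claim, they all give valid inequalities. It therefore suffices to examine an extreme ray $(a',\lambda',\gamma')$.

Suppose $a'$ has $m$ distinct nonzero entries. The indicator vectors of the corresponding level sets, padded with zeros, span a space of dimension $m$. Every tight orthant constraint and every tight constraint of type (ii) vanishes on this space. The remaining constraints have rank at most $K+2^k$. The tight constraints of an extreme ray determine a line, so $m-(K+2^k)\le1$. □

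### 3.2 Separation

When the auxiliary variables are part of the model, sorting is enough to separate (1d).

**Proposition 1.** *In both cases, at a point satisfying (1a) and (1b), a most violated inequality (1d) for each class is given by a prefix. Thus (1d) can be separated in $O(n\log n+n|\Omega|)$ operations.*

*Proof.* In the integer case, $\Phi^\omega_t(\mu_t,1;c)$ is an average of $(\mu^-_t-c)_+$ and $(\mu^+_t-c)_+$, with weights that do not depend on $c$. So in both cases the right-hand side of (1d) is a maximum of finitely many affine functions $\alpha-\tau c$ of $c=u(N_t\setminus I)$. For each of them, the violation $\alpha-\tau u(N_t\setminus I)-x(I)$ is largest at the prefix $\{i\in N_t:x_i<\tau u_i\}$. □

It is harder to separate a point that is given only by its coordinates $(x,y)$.

**Theorem 3.** *Let $(\hat x,\hat y)$ be rational with a common denominator. Suppose that its numerators and denominator, the bounds, the biases, and $n$ each have at most $\ell$ bits. One can decide whether $(\hat x,\hat y)\in\operatorname{Conv}(S)$, and otherwise find a valid inequality that it violates, using*

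$$O\big(n(k+\log n)\big)\text{ arithmetic operations and }(2k\Delta)^{O(k^2)}\ell^{O(1)}\text{ further time.}$$

For ternary weights and polylogarithmic $\ell$, the total is $O(n\log n)$ even when $k$ grows, provided that $k^2\log k=o(\log n)$.

The proof tracks one mean count vector per pattern. Let $Q$ be the convex hull of the points $(x,z,\sigma)$ with $x\in X^p$, $z=\mathbf e_p$, $\sigma^p=s(x)$, and $\sigma^q=0$ for $q\ne p$, where $p$ ranges over $\mathcal P$. The map $y=\sum_pz_p\,p$ projects $Q$ onto $\operatorname{Conv}(S)$. The following constraints are valid for $Q$:

$$z\ge0,\qquad\sum_pz_p=1,\qquad0\le\sigma^p_t\le u(N_t)z_p,\qquad x(N_t)=\sum_p\sigma^p_t,\tag{7a}$$

$$x(I)\ge\sum_p\big(\sigma^p_t-u(N_t\setminus I)z_p\big)_+\qquad\forall t\in[T],\ I\subseteq N_t.\tag{7b}$$

Given $(x,z,\sigma)$, call a prefix $I$ of $N_t$ *critical* if

$$\big|u(N_t\setminus I)-\sigma^p_t/z_p\big|<G\quad\text{for some $p$ with }z_p>0.$$

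Different prefixes of a class give different integers $u(N_t\setminus I)$. Hence there are at most $2G\cdot2^kT=K$ critical prefixes. Cutting the classes at these prefixes produces at most $K+T$ blocks.

The *merged instance* has one input for each block $B$, with range $\{0,\dots,u(B)\}$ and with the column of its class. It has the same sets $\Sigma^p$. Let $Q'$ be its version of $Q$, and put $x':=(x(B))_B$. Substituting block sums turns every valid inequality for $Q'$ into a valid inequality for $Q$.

**Lemma 3.** *Suppose that $x\in[0,u]$, that $(x,z,\sigma)$ satisfies (7), and that $(x',z,\sigma)\in Q'$. Then $(x,z,\sigma)\in Q$.*

*Proof.* Consider weights $\pi_{p,s}\ge0$, indexed by $p\in\mathcal P$ and $s\in\Sigma^p$, that satisfy

$$\sum_s\pi_{p,s}=z_p,\qquad\sum_s\pi_{p,s}\,s=\sigma^p,$$

together with (2) for every critical prefix. Such weights exist. Indeed, $(x',z,\sigma)\in Q'$ and every critical prefix is a union of blocks, so we may apply Lemma 1 to the merged instance. These weights form a compact set. Choose them to minimize $\sum_{p,s}\pi_{p,s}\|s\|_2^2$.

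Suppose that $s,s'\in\Sigma^p$ both have positive weight and that $|s_t-s'_t|>G$ for some $t$. Decompose $s'-s$ by Lemma 2. Let $g$ be a summand with $g_t\ne0$, and let $g'$ be the sum of the others. Then $g$ and $g'$ lie in a common orthant and $g'_t\ne0$, so $g\cdot g'>0$. Both $s+g$ and $s+g'$ lie in $\Sigma^p$.

Move a small equal weight from $s$ and $s'$ to $s+g$ and $s+g'$. This preserves $z_p$ and $\sigma^p$. It does not increase the mean of any convex function of one coordinate, so it preserves (2). The objective falls by a positive multiple of $g\cdot g'$, which is a contradiction.

It follows that $|s_t-\sigma^p_t/z_p|\le G$ whenever $\pi_{p,s}>0$. Take a noncritical prefix $I$ of $N_t$, and put $c=u(N_t\setminus I)$. For each $p$, all values $s_t$ of positive weight lie weakly on one side of $c$. Therefore

$$\sum_s\pi_{p,s}(s_t-c)_+=(\sigma^p_t-cz_p)_+,$$

and (2) for $I$ follows from (7b). Thus (2) holds for all prefixes, and Lemma 1 gives $(x,z,\sigma)\in Q$. □

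*Proof of Theorem 3.* We use two known results.

- An integer program with $k$ equations, integer matrix entries bounded by $\Delta$, and bounds on its variables can be solved in $(2k\Delta)^{O(k^2)}$ times a polynomial in its encoding length [9].
- Suppose a rational polytope in $\mathbb R^d$ has a separation oracle whose answers have encoding length at most $\varphi$. Then one can find either an optimal vertex for a linear objective or an infeasible set of oracle answers. The time and the number of calls are polynomial in $d$, $\varphi$, and the length of the objective [11, Sections 6.4–6.5].

Check the bounds on $\hat x$, normalize, and form the classes. Sort each class by $\hat x_i/u_i$, and store the prefix sums of $\hat x$ and $u$. This takes $O(n(k+\log n))$ operations.

We must decide whether

$$Z:=\Big\{(z,\sigma):(\hat x,z,\sigma)\in Q,\ \sum_pz_p\,p=\hat y\Big\}$$

is empty. This polytope lies in dimension $2^k(T+1)$. We separate a query $(z,\sigma)$ from it in two steps.

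*Step 1.* Check $\sum_pz_p\,p=\hat y$ and (7a) directly. For (7b), fix $t$ and sort the patterns with $z_p>0$ by decreasing $\sigma^p_t/z_p$. The function $c\mapsto\sum_p(\sigma^p_t-cz_p)_+$ is the maximum of $\sum_{p\in R}(\sigma^p_t-cz_p)$ over the at most $2^k+1$ initial segments $R$ of this order. For each $R$, the most violated set is $I=\{i\in N_t:\hat x_i<z(R)u_i\}$, which is found by binary search. If any constraint fails, return it.

*Step 2.* Find the critical prefixes by binary search, and form the merged instance from the stored sums. By Lemma 3, it remains to separate $\hat q:=(\hat x',z,\sigma)$ from $Q'$. To do so, maximize $\alpha\cdot\hat q-\gamma$ over the polytope

$$\big\{(\alpha,\gamma):\ \|\alpha\|_\infty\le1,\ \ |\gamma|\le1+2u([n]),\ \ \alpha\cdot q\le\gamma\ \ \forall q\in Q'\big\}.$$

Points of $Q'$ have $\ell_1$-norm at most $1+2u([n])$. Hence the maximum is positive exactly when $\hat q\notin Q'$.

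This polytope has dimension $(2k\Delta)^{O(k)}$. Separating over it amounts to optimizing over $Q'$, which means solving $2^k$ integer programs with $k$ rows, after adding bounded slack variables. The resulting constraints have integer entries of $O(\ell)$ bits. The two cited results therefore give an optimal vertex in time $(2k\Delta)^{O(k^2)}$ times a polynomial in $\ell$ and the length of the query. This vertex has encoding length $(2k\Delta)^{O(k)}\ell^{O(1)}$, regardless of the query. If its value is positive, return the corresponding inequality. Otherwise, accept the query.

After $(\hat x,\hat y)$ is substituted, every oracle answer has encoding length $(2k\Delta)^{O(k)}\ell^{O(1)}$. So, within the stated time, we find either a point of $Z$ or an infeasible set of answers. In the second event, compute Farkas multipliers for those answers. Apply the multipliers to the same inequalities with $(x,y)$ left as variables. The variables $(z,\sigma)$ cancel, and what remains is valid for $\operatorname{Conv}(S)$ and violated by $(\hat x,\hat y)$.

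The input coefficients of this inequality are constant on each of $(2k\Delta)^{O(k)}\ell^{O(1)}$ intervals of the sorted order. Writing them out takes $O(n)$ more operations. □

### 3.3 Large coefficients are unavoidable

Statement 1 of Theorem 2 has no analogue in the variables $(x,y)$, even for two neurons with weights in $\{-1,+1\}$.

*Example 2.* Fix $m\ge2$. Take binary inputs in two classes, with $|N_1|=2m-1$ and $|N_2|=2m$. Put $\tau_1=x(N_1)-1$ and $\tau_2=x(N_2)-m$. Let $y_1=\operatorname{sign}(\tau_1+\tau_2)$ and $y_2=\operatorname{sign}(\tau_1-\tau_2)$. The maxima of $m\tau_1+\tau_2$ on the four cells are as follows.

| Pattern | $(+,+)$ | $(-,-)$ | $(+,-)$ | $(-,+)$ |
|---|---|---|---|---|
| Maximizer $\tau$ | $(2m-2,\,m)$ | $(-1,\,0)$ | $(m-1,\,m)$ | $(m-1,\,-m)$ |
| Value | $2m^2-m$ | $-m$ | $m^2$ | $m^2-2m$ |

Hence the inequality

$$m\tau_1+\tau_2\le m^2-m+\frac{m^2+m}{2}\,y_1+\frac{m^2-m}{2}\,y_2\tag{8}$$

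is valid, and it is tight at every input that realizes one of these four vectors $\tau$.

Suppose $a\cdot x+\lambda\cdot y=\gamma$ holds at all those points. Swapping inputs in the third and second columns of the table shows that $a$ is constant on each class, say with values $a_1$ and $a_2$. Adding the equations for the first two columns and subtracting those for the last two gives $a_1=ma_2$. The four equations then determine $\lambda$ and $\gamma$. So the tight points span a hyperplane. Since (8) is strict at $\tau=0$, it defines a facet. Its input coefficients have ratio $m=(n+1)/4$.

With the indicators present, the coefficients are bounded independently of $n$, but the bound must be doubly exponential in $k$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Proposition 2.** *Let $m\ge1$ and $\nu=3\cdot2^m$. There is a group of $k=6m+3$ neurons, with binary inputs and weights in $\{0,1\}$, for which every linear description of $\operatorname{Conv}(\hat S)$ has a constraint with two nonzero input coefficients of ratio at least $F_{\nu-2}=2^{2^{\Omega(k)}}$.*

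*Proof.* The main inputs are $x_0,\dots,x_{\nu-1}$. Write each index as $3q+\rho$, where $\rho\in\{0,1,2\}$ and $q$ has $m$ bits. We use two kinds of neurons. Each neuron has its own private binary inputs, denoted by $\eta$ and $\eta'$.

- For each residue $\rho$, bit position, and bit value, let $B$ be the set of indices with that residue and that bit. Include the *selector* $\operatorname{sign}(x(B)+\eta-1)$.
- For each residue $\rho$, include the *guard* $\operatorname{sign}\big(\sum_{i\not\equiv\rho\ (\mathrm{mod}\ 3)}x_i+\eta+\eta'-2\big)$.

For $0\le i\le\nu-3$, consider the window $\{i,i+1,i+2\}$. Define a pattern that is $+1$ on the selectors whose sets meet the window and on the guard with $\rho\equiv i+2$, and is $-1$ elsewhere.

An index outside the window differs in some bit from the window's index of the same residue. So a selector with value $-1$ forces that input to zero. The two guards with value $-1$ force

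$$x_i+x_{i+2}\le1,\qquad x_{i+1}+x_{i+2}\le1.$$

Conversely, every binary assignment to the window that satisfies these two inequalities extends to a point of the cell. To extend it, set the private inputs of the neurons with value $+1$ to one, and set all other inputs outside the window to zero. We always use this extension.

Put $a_i=F_{i+1}$ on the main inputs and $a=0$ on the private inputs. For every window, the assignments $(1,1,0)$ and $(0,0,1)$ both maximize $a\cdot x$ over the cell. Hence the valid inequality $a\cdot x\le\sum_ph_p(a)z_p$ is tight at all the corresponding points of $\hat S$.

Take any linear description of $\operatorname{Conv}(\hat S)$, with equations written as pairs of inequalities. By linear programming duality, our inequality is a nonnegative combination of constraints that are tight at all these points. One of these constraints has input coefficients $a'$ with $a'_0>0$. Tightness gives $a'_{i+2}=a'_i+a'_{i+1}$ for every window. Validity at the assignment $(1,0,0)$ of the first window gives $a'_1\ge0$. Therefore

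$$a'_{\nu-1}=F_{\nu-2}\,a'_0+F_{\nu-1}\,a'_1\ge F_{\nu-2}\,a'_0.\qquad\square$$
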